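# Learning Optimal Contracts for Bayesian Stopping Agents with Polynomial Sample Complexity

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines, up to polynomial factors, the cost of learning how to pay an agent that gathers information sequentially and in private. The agent buys i.i.d. observations of one of $n$ states, stops when it chooses, and selects an item from a menu of state-dependent payments. The principal sees only the item and the state. Earlier algorithms either observe the agent's effort or have bounds exponential in both $n$ and the menu size $k$. We show that $k\cdot\mathrm{poly}(1/p,1/\varepsilon)$ episodes suffice to find an $\varepsilon$-optimal menu, where $p$ is the smallest prior probability. The bound holds for every observation likelihood and every sampling cost. The proof uses Bayesian revealed preferences to construct a surrogate agent that predicts the true agent's value for all menus at once. Finally, we give a lower bound. For a uniform prior and small $\varepsilon$, the number of episodes plus the money spent is $\min\{k,\varepsilon^{-\Theta(n)}\}$, up to factors polynomial in $n/\varepsilon$.

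## 1 Introduction

In a delegated stopping problem, a principal pays an agent to learn an unknown state. The agent buys noisy observations one at a time, decides privately when it has seen enough, and makes a report. The principal acts on the report. Once the state is revealed, she pays according to a contract announced in advance. An *optimal* contract maximizes the value of her decision minus the payment.

Designing such contracts for a known agent goes back to Osband (1989). Learning them by repeated interaction was introduced by Chen et al. (2023). Their principal observes which of finitely many effort levels the agent takes, and an oracle gives her a contract that induces each level. They identify learning without observed effort as a hard remaining problem.

This paper solves that problem for the classical sequential sampling agent of Arrow, Blackwell and Girshick (1949). Here effort is a stopping rule, so there are infinitely many effort levels, all hidden. We address two questions:

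1. Can the principal learn a nearly optimal contract in polynomially many episodes, knowing nothing about the agent's observation likelihood or sampling cost?
2. How does the cost of learning grow with the richness of the contracts she competes with?

### 1.1 Main results and context

**1. Learning optimal contracts.** Theorem 1 in Sec. 2 finds an $\varepsilon$-optimal contract with $k$ items in $k\cdot\mathrm{poly}(1/p,1/\varepsilon)$ episodes. It also gives sublinear regret with an exponent independent of $n$ and $k$. For comparison, the minimax regret of general hidden-action contract design with $m$ outcomes is $\tilde\Theta(T^{m/(m+1)})$ (Ai, Simchi-Levi and Zhong, 2026). Our outcomes are item–state pairs, so that result gives about $\varepsilon^{-(nk+1)}$ episodes.

**2. Reconstructing the agent.** Theorem 2 in Sec. 3 is the main tool. It produces a surrogate that predicts the agent's optimal expected cost for every prior and every bounded decision problem with $k$ actions.

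**3. Lower bound.** Theorem 3 in Sec. 4 shows that the linear dependence on $k$ is necessary until $k$ reaches $\varepsilon^{-\Theta(n)}$. Beyond that size, larger menus do not help.

These results are statistical. The degrees of our polynomials are large absolute constants, and we do not claim polynomial running time. All proofs are in the appendices.

### 1.2 Identifiability. What can be learned when the stopping time is hidden?

The principal cannot order the agent to take exactly one observation. A report summarizes an unknown number of observations, and that number depends on their values. Nor is a single observation identifiable. If half of the observations are replaced by blanks and the sampling cost is halved, every contract has the same value to the agent.

We therefore learn what the agent can buy for a small amount of money. The principal asks the agent to name a state that is *not* the true one, with a small penalty for error. We show that an agent facing this task spends almost nothing once its belief has moved away from the prior. Its whole hidden trajectory can then serve as one observation of a surrogate agent. Some pairs of states may be far cheaper to distinguish than others, so this is done separately for groups of states.

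### 1.3 Context. Bayesian revealed preference for contract design

Our starting point is the inverse reinforcement learning framework of Pattanayak and Krishnamurthy (2023). They replace the hidden trajectory of a stopping agent by a single *fictitious observation*. They then apply the No Improving Action Switches (NIAS) and No Improving Attention Cycles (NIAC) inequalities of Caplin and Martin (2015) and Caplin and Dean (2015), which need no knowledge of the likelihood. Their aim is to test optimality and recover stopping costs. We use the same ideas for design:

1. NIAS forces a reported belief to be close to the private belief. This lets the principal sample the fictitious observation.
2. NIAC, applied to scaled copies of a contract, reveals the agent's value net of its hidden sampling cost.
3. The new step is to *iterate* the fictitious observation. For a suitable probing contract, independent copies of it approximate the agent's entire sampling technology.

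Related work is discussed in Appendix A.

## 2 Learning an optimal contract with a hidden stopping time

### 2.1 Bayesian stopping agent under a contract

The agent is described by the tuple $(\mathcal X,\pi_0,\mathcal Y,B,c)$, where:

- $\mathcal X=\{1,\dots,n\}$ is the set of states, with $n\ge2$.
- $\pi_0$ is the prior, and $p=\min_x\pi_0(x)>0$. Note that $n\le 1/p$.
- $\mathcal Y$ is an arbitrary observation space. In state $x$, observations are i.i.d. with density $B_x$ relative to a common measure.
- $c>0$ is the cost of one observation.

The principal has finitely many decisions $d$ and a utility $u(d,x)\in[0,1]$. A *contract* $w$ is a compact set of items $a=(w_a,d_a)$, each consisting of a payment vector $w_a\in\mathbb R_+^n$ and a decision. A bounded scoring rule corresponds to a contract with one item for each reported belief.

**Protocol 1 (One episode).**

1. The principal announces a contract. A state $x\sim\pi_0$ is drawn, unknown to both parties.
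2. The agent observes $y_1,y_2,\dots$, updates its belief $\pi_t$, and stops at a possibly randomized stopping time $\tau\ge0$.
3. The agent selects an item $a$, and $x$ is revealed.
4. The agent earns $w_a(x)-c\tau$. The principal's *profit* is $u(d_a,x)-w_a(x)$.

The agent's value is $V(w)=\sup_{(\tau,a)}\mathbb E[w_a(x)-c\tau]$. A strategy is *$\xi$-optimal* if it earns at least $V(w)-\xi$.

Let $\mathrm{OPT}_k$ be the supremum of the expected profit over all contracts with at most $k$ items and all optimal strategies of the agent. The benchmark thus breaks ties in the principal's favor. When $k=\infty$, the contract is unrestricted.

### 2.2 Learning optimal contracts. Main result

We make the following assumptions.

**(A1)** The principal knows $\pi_0$ and $u$. In each episode she observes only $(a,x)$.

**(A2)** For each contract, the agent uses a fixed but otherwise arbitrary $\xi$-optimal strategy, with fresh randomness in each episode.

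**Theorem 1 (Learning contracts for a stopping agent).** *There are absolute constants $C$ and $\alpha$ with the following property. Let $\varepsilon,\delta\in(0,1/2)$ and $k\in\{1,2,\dots,\infty\}$, and put*
$$\Gamma=\Big(\frac{C}{p\varepsilon}\Big)^{\alpha},\qquad k_\varepsilon=\Big\lceil\frac{32}{p\varepsilon^2}\Big\rceil^{n}.$$
*Assume (A1) and (A2) with $\xi\le1/\Gamma$. Then there are algorithms with the following guarantees for every $(\mathcal Y,B,c)$.*

1. *Identification: The principal uses at most $\min\{k,k_\varepsilon\}\,\Gamma\log(1/\delta)$ episodes and pays at most $\Gamma$ in each. She outputs a contract with at most $k$ items and payments at most $1/p$. With probability at least $1-\delta$, its expected profit is at least $\mathrm{OPT}_k-\varepsilon$ under every $\xi$-optimal strategy.*
2. *Regret: If $\xi=0$ and $k<\infty$, her expected regret against $\mathrm{OPT}_k$ over $T\ge3$ episodes is*
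$$O\Big(\frac Tp\Big(\frac{k\log T}{T}\Big)^{1/(2\alpha+1)}\Big).$$

Theorem 1 is proved in Appendix C.

### 2.3 Discussion of Theorem 1

**(i) No regularity conditions.** The bounds do not depend on $\mathcal Y$, $B$ or $c$. Observations may be arbitrarily weak and cheap, rarely informative, or fully revealing.

**(ii) Unrestricted scoring rules.** For $k=\infty$, the number of episodes is $(C/(p\varepsilon))^{O(n)}\log(1/\delta)$. This is polynomial in $1/\varepsilon$ for fixed $n$, although the set of contracts is infinite dimensional.

**(iii) Size of the exponent.** The proof gives $\alpha=1020$. We use wasteful powers of a single parameter to keep the estimates easy to check.

### 2.4 Discussion of (A1) and (A2)

Under (A1), the principal observes only what she needs to settle the payment. Assumption (A2) tolerates an inverse-polynomial optimization error, so the algorithm relies neither on favorable tie-breaking nor on exact reports.

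Payments are nonnegative but have no exogenous cap, and exploration may pay more than the final contract does. The regret bound includes this expense. The linear regret lower bound that Chen et al. (2023) prove without their oracle concerns arbitrary effort levels and capped payments, so it does not apply here.

## 3 Reconstructing the agent from its stopping actions

### 3.1 Stopping costs

A *table* $s$ assigns a stopping cost $s_a(x)\in[0,\Lambda]$ to each action $a$. The principal offers it by paying $\Lambda-s_a(x)$. For $\pi\in\mathbb R_+^n$, not necessarily normalized, define
$$G_s(\pi)=\min_a\langle s_a,\pi\rangle,\qquad J_s(\pi)=\inf_{(\tau,a)}\sum_x\pi(x)\,\mathbb E_x[s_a(x)+c\tau].$$
Here $\mathbb E_x$ is expectation in state $x$. We write $|\pi|$ for the $\ell_1$ norm, $\odot$ for the coordinatewise product, and $\pi|_U$ for $\pi$ with its coordinates outside $U$ set to zero.

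### 3.2 Surrogate agent. Main result

**Theorem 2 (Surrogate agent).** *Let $\varepsilon,\delta\in(0,1/2)$, $k<\infty$ and $Q=C_0/(p\varepsilon)$, where $C_0$ is a large absolute constant. Assume (A1) and (A2) with $\xi\le Q^{-510}$. Then Algorithm 1 below has the following properties.*

1. *Sample complexity: It uses at most $kQ^{205}\log(1/\delta)$ episodes, with payments at most $Q^4$.*
2. *Reconstruction: With probability at least $1-\delta$, it outputs $\hat J$ such that $|\hat J_s(\pi)-J_s(\pi)|\le\varepsilon$ for every prior $\pi$ and every table with at most $k$ actions and entries in $[0,1]$.*

**Definition (Exclusion table and gain).** The *exclusion table* on $S\subseteq\mathcal X$ with stake $\lambda>0$ has actions $a\in S$ and costs $s_a(x)=\lambda\mathbf 1\{x=a\}/\pi_0(a)$. For $U\supseteq S$, its *gain* is
$$f_{S,U}(\lambda)=1-J_s(\pi_0|_U)/\lambda,\qquad f_S=f_{S,\mathcal X}.$$

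The principal can estimate $f_S(\lambda)$ using NIAC (Lemma 5). She uses these estimates in two ways.

- *Closeness test.* Distinct states $x,x'$ are *$K$-close* if an estimate of $f_{\{x,x'\}}(20/K)$ with accuracy $1/8$ is below $1/2$. Each state is close to itself.
- *Tuning $S$ to level $\theta$.* Estimate $f_S$ with accuracy $\theta/10$ on a geometric grid from $Q^{-61}$ to $Q^3$, with ratio at most $1+\theta/10$ and $O(\theta^{-1}\log Q)$ points. Return the first stake whose estimate is at least $6\theta/5$.

**Algorithm 1.** Put $\eta=Q^{-2}$ and $\beta=Q^{-100}$. Partition $\mathcal X$ into the connected components $D$ of the $Q^3$-closeness graph. For each $D$:

1. If all pairs in $D$ are $Q^{-1}$-close, set $\hat J^D_s=G_s$ and go to the next component. Otherwise choose a pair $S=\{x_0,x_1\}\subseteq D$ that is not $Q^{-1}$-close.
2. Let $U$ be the states that are $Q^{11}$-close to $x_0$, and $W$ those that are $Q^{46}$-close to $x_0$.
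3. *Probe.* Tune $W$ to level $Q^{-10}$, obtaining a stake $\lambda$. For $N=\lceil kQ^{203}\log(1/\delta)\rceil$ episodes, ask for a state $a\in W$ and a belief $r$, with stopping cost
$$\lambda\mathbf 1\{x=a\}/\pi_0(a)+\beta\|r-\mathbf e_x\|_2^2,$$
where $\mathbf e_x$ is the $x$th unit vector.
4. From the reports $r_1,\dots,r_N$, form the likelihood $\hat B_x(i)=r_i(x)/\sum_jr_j(x)$ on $\{1,\dots,N\}$.
5. *Calibrate.* Tune $S$ to level $2/5$, obtaining $\lambda_1$, and estimate $f_S(\lambda_1)$ with accuracy $\eta$. Choose $\hat c$ so that the gain $f_{S,U}(\lambda_1)$, computed for the agent $(\hat B,\hat c)$, equals this estimate. Let $\hat J^D_s$ be that agent's optimal cost.

Output $\hat J_s(\pi)=\sum_D\hat J_s^D(\pi|_D)$. If a step cannot be carried out, output $\hat J_s=G_s$.

### 3.3 Outline of proof of Theorem 2

The proof in Appendix B has three parts.

First, different components are cheap to distinguish, so $J_s$ is nearly the sum of its values on the components.

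Second, the probe induces a *local* stopping time: almost all sampling occurs while the likelihood ratios within $U$ are within a factor $1+\eta$ of one. If $W$ contains a pair that is very cheap to distinguish, the tuned stake is too small to pay for much learning within $U$. Otherwise $W$ is well separated from the other states, and we use
$$\min_x L_xL'_x\ge(\min_xL_x)(\min_xL'_x).$$
This inequality implies that further information is most attractive, relative to its cost, when the likelihoods are all equal. The tuned stake makes sampling only slightly profitable even there.

Third, a local stopping time can replace one observation in Bellman's equation at a small relative error. Its fictitious likelihood is estimated from the reports. Its cost is a single number, which calibration determines.

## 4 Lower bound on the cost of learning

Define the *expenditure* of an algorithm as its expected number of episodes plus its expected total payment. Payments must be counted, since an arbitrarily large stake can buy arbitrarily many observations in one episode. Theorem 1 bounds both terms.

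**Theorem 3 (Lower bound).** *Let $n=32q$, where $q\ge2$ is an integer, and let the prior be uniform. Let $L\ge2$ be an integer, $n\le k\le\infty$, and $\varepsilon\le10^{-4}n^{-3}L^{-4}$. Put $m=\min\{\lfloor k/32\rfloor,L^{q-1}\}$. There are a utility with two decisions and a family of exactly optimal stopping agents with the following property.*

*Suppose an algorithm, for each agent in the family, outputs with probability at least $1/2$ a contract of expected profit at least $\mathrm{OPT}_k-\varepsilon$. Then its expenditure on some agent is at least*
$$\frac{c_1\,m}{nL^2\log(nm)}-1,$$
*where $c_1>0$ is an absolute constant. The algorithm may offer and output contracts of any size.*

Theorem 3 is proved in Appendix D. The hard agents occasionally receive a rare observation. Rewarding some rare observations lowers the agent's rent, while rewarding others makes the agent sample wastefully. A nearly optimal contract must tell the two kinds apart.

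**Summary.** For $\varepsilon\le10^{-12}n^{-6}$, we can take $L=\lfloor\varepsilon^{-1/8}\rfloor$ in Theorem 3. Together with Theorem 1, this shows that the worst-case expenditure under a uniform prior is
$$\min\{k,\varepsilon^{-\Theta(n)}\},$$
up to factors polynomial in $n/\varepsilon$.

## 5 Discussion and extensions

For agents that sample sequentially from a fixed source, hidden effort does not prevent learning with polynomially many episodes. The same source is available at every belief. A short experiment induced at the prior therefore determines, approximately, the value of every contract.

**Extensions.** The optimal degree of the polynomial remains open, as does computational efficiency. Our proof uses a single observation source and a sampling cost that depends on neither time nor state. It would be useful to know which of these restrictions can be removed, and whether exploration can respect a tight cap on payments.

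## Appendix A. Context and Perspective. Learning to incentivize information acquisition

*(a) Design for a specified agent.* Papireddygari and Waggoner (2022) find the cheapest contract that induces the purchase of one signal. Osband (1989), Neyman, Noarov and Weinberg (2021), Chen and Yu (2021), and Li and Libgober (2023) study incentives for agents who gather evidence gradually. These works assume a known or partly known technology and do not learn it by interaction.

*(b) Learning with observed effort.* Chen et al. (2023) obtain $T^{2/3}$ regret. Cacciamani, Castiglioni and Gatti (2023) treat several agents, and Wang, Li and Wang (2025) improve the sample complexity. All three observe the effort and are given contracts that induce each level. Their bounds grow with the numbers of effort levels and observations, both of which can be infinite here.

*(c) Learning with hidden actions.* Zhu et al. (2023) and Ai, Simchi-Levi and Zhong (2026) treat arbitrary agents, at a cost exponential in the number of outcomes. Polynomial bounds are known for a constant number of actions (Bacchiocchi et al., 2024), and under stochastic dominance with diminishing returns (Chen et al., 2024). Stopping agents need not satisfy either condition.

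*(d) Reconstructing agents.* Richens, Everitt and Abel (2025), Cifuentes (2026) and Nayebi (2026) recover predictive models from an agent's policy. Our principal can neither see nor choose the histories on which the policy acts. Li and Liu (2026) compare known sources under sequential sampling as the cost tends to zero.

*(e) Borrowed tools.* Recovering an agent's value by scaling incentives, as in Lemma 5, follows Caplin et al. (2020). Mixing a contract with the principal's utility, as in Appendix C, follows Dütting, Roughgarden and Talgam-Cohen (2021) and Zhu et al. (2023). The optimal exclusion error is the Doeblin coefficient; see Makur and Singh (2023). The lower bound is similar in spirit to the menu-complexity arguments of Dughmi, Han and Nisan (2014).

## Appendix B. Proof of Theorem 2

Throughout, $C_0$ is sufficiently large. We use $n\le1/p\le Q/C_0$ to absorb numerical constants into powers of $Q$.

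### B.1 Optimal costs and their estimation

As an infimum of nonnegative linear functions, $J_s$ is nondecreasing, concave and positively homogeneous. Hence it is superadditive. It is $|\pi|$-Lipschitz in the entries of $s$ in the supremum norm. It also satisfies Bellman's equation (Shiryaev, 1978):
$$J_s(\pi)=\min\Big\{G_s(\pi),\ c|\pi|+\int J_s(\pi\odot B(y))\,dy\Big\}.$$
Thus $J_s(\pi_t)+ct$ is a submartingale, and it is a martingale until $J_s(\pi_t)=G_s(\pi_t)$.

**Lemma 4 (Truncation).** *Let $s$ have entries in $[0,\Lambda]$. For every $T>0$, some strategy with $c\tau\le T$ has cost at most $J_s(\pi)+2\Lambda^2|\pi|/T$. If $|\pi|,|\pi'|\le A$, then*
$$|J_s(\pi)-J_s(\pi')|\le5\Lambda\sqrt{A\,|\pi-\pi'|}.\tag{1}$$

*Proof.* Take a strategy of cost at most $\min\{\Lambda|\pi|,\,J_s(\pi)+\Lambda^2|\pi|/T\}$. By Markov's inequality, $\{c\tau>T\}$ has $\pi$-weight at most $\Lambda|\pi|/T$. Truncating at $\lfloor T/c\rfloor$ therefore adds at most $\Lambda^2|\pi|/T$. Using the truncated strategy at $\pi'$ adds at most $(\Lambda+T)|\pi-\pi'|$. Taking $T=\Lambda\sqrt{A/|\pi-\pi'|}$ gives (1). ∎

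In particular, $J_s$ is unchanged if only bounded stopping times are allowed.

**Lemma 5 (NIAC reveals the value).** *Let $s$ have entries in $[0,\Lambda]$, let $\omega\le\Lambda$, and suppose $\xi\le\omega^2/(20\Lambda)$. Then $O((\Lambda/\omega)^2\log(2/\delta'))$ episodes estimate $J_s(\pi_0)$ within $\omega$, with probability at least $1-\delta'$.*

*Proof.* Put $m=\lceil4\Lambda/\omega\rceil$ and $F_i=J_{(i/m)s}(\pi_0)$. Let $g_i$ be the mean of $s_a(x)$ when $(i/m)s$ is offered. Using that response in the neighboring environments gives
$$F_{i\pm1}\le F_i\pm g_i/m+\xi.$$
Sum these inequalities and use $F_0=0$ and $F_1\le\Lambda/m$. This yields
$$\Big|F_m-\frac1m\sum_{i=1}^mg_i\Big|\le\frac\Lambda m+m\xi\le\frac\omega2.$$
In each episode, draw $i$ uniformly, offer $(i/m)s$, and record $s_a(x)$. Hoeffding's inequality completes the proof. ∎

Algorithm 1 makes at most $Q^{12}$ gain estimates. Each has tolerance at least $Q^{-11}$ and a stake in $[Q^{-61},Q^3]$, so Lemma 5 applies. With $Q^{38}\log(1/\delta)$ episodes in total, all are accurate with probability at least $1-\delta/2$. We assume from now on that they are. Adding at most $nN$ probing episodes proves part 1 of the theorem.

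### B.2 Information per unit cost

Define
$$h(x,x')=1-\int\sqrt{B_xB_{x'}},\qquad R(x,x')=\frac{h(x,x')}c,\qquad R_S=\max_{x,x'\in S}R(x,x').$$
We call $R$ the *rate*. Its square root is a multiple of Hellinger distance, so it satisfies the triangle inequality.

Let $\mathbb E$ denote expectation under the prior $\pi_0$. The bounded martingale $L_x(t)=\pi_t(x)/\pi_0(x)$ is the density of the history in state $x$ relative to its unconditional law. For a stopping time $\tau$ of finite mean, write
$$\kappa_x=c\,\mathbb E_x\tau,\qquad I_S(\tau)=1-\mathbb E\min_{x\in S}L_x(\tau).$$
Each observation multiplies the conditional mean of $\sqrt{L_xL_{x'}}$ by $1-h(x,x')$. Summing over time and applying Cauchy–Schwarz gives
$$\tfrac12\mathbb E\big(\sqrt{L_x(\tau)}-\sqrt{L_{x'}(\tau)}\big)^2
=h(x,x')\sum_{t\ge0}\mathbb E\big[\sqrt{L_x(t)L_{x'}(t)};\,t<\tau\big]
\le R(x,x')\sqrt{\kappa_x\kappa_{x'}}.\tag{2}$$
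Let $\mathrm{TV}(x,x')$ be the total variation distance between the stopped histories in the two states. Its square is at most twice the left side of (2). For any $x_0\in S$, therefore,
$$\max_{x,x'\in S}\mathrm{TV}(x,x')\le I_S(\tau)\le\sum_{x\in S\setminus\{x_0\}}\mathrm{TV}(x_0,x)\le\sum_{x\in S\setminus\{x_0\}}\big(2R_S\sqrt{\kappa_{x_0}\kappa_x}\big)^{1/2}.\tag{3}$$
Optimizing the final action in the exclusion table gives
$$f_{S,U}(\lambda)=\sup_\tau\Big\{I_S(\tau)-\frac1\lambda\sum_{x\in U}\pi_0(x)\kappa_x\Big\}.\tag{4}$$
So the gain lies in $[0,1]$, is nondecreasing in $\lambda$, and is convex in $1/\lambda$.

**Lemma 6 (Size of the gain).**

- *(a) $f_{S,U}(\lambda)\le(|S|-1)^2\lambda R_S/(2p)$.*
- *(b) If $\lambda R_S\ge20$, then $f_S(\lambda)\ge3/4$.*
- *(c) If $\lambda'\ge\lambda$, then $f_S(\lambda')\le f_S(\lambda)+1-\lambda/\lambda'$.*

*Proof.* (a) Let $v$ be the sum in (4). By (3), the expression in braces is at most $(|S|-1)\sqrt{2R_Sv/p}-v/\lambda$. Maximize over $v$.

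(b) Take $\lceil3/h\rceil\le4/h$ observations, where $h=cR_S$. The pair attaining $R_S$ then has total variation distance at least $1-e^{-3}$. The gain is at least $1-e^{-3}-1/5>3/4$.

(c) Since $I_S\le1$, we have $\lambda'f_S(\lambda')\le\lambda f_S(\lambda)+\lambda'-\lambda$. ∎

Parts (a) and (b) show that
$$K\text{-close}\ \Rightarrow\ R<K,\qquad\text{not }K\text{-close}\ \Rightarrow\ R>K/Q.\tag{5}$$
Rates between components therefore exceed $Q^2$, while $R_D<n^2Q^3\le Q^5$. For the sets chosen by the algorithm,
$$S\subseteq D\subseteq U\subseteq W,\qquad R_S>Q^{-2},\qquad R_U<4Q^{11},\qquad R_W<4Q^{46}.$$

Now consider tuning $A\in\{S,W\}$. The gain is at most $Q^{-12}$ at the first grid point and at least $3/4$ at the last. So tuning returns a point other than the first. By Lemma 6, it satisfies
$$\theta\le f_A(\lambda)\le\frac{3\theta}2,\qquad\frac{2p\theta}{(|A|-1)^2R_A}\le\lambda<\frac{20}{R_A}.\tag{6}$$

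**Lemma 7 (Separated states).** *Let $1\le K\le Q^{50}$.*

- *(a) Suppose all rates between different parts $D$ of a partition are at least $K$. For every prior $\pi$ and table with entries in $[0,1]$,*
$$0\le J_s(\pi)-\sum_DJ_s(\pi|_D)\le3Q/K.$$
- *(b) Suppose $S\subseteq U$ and all rates between $S$ and $\mathcal X\setminus U$ are at least $K$. For $\lambda\le Q^3$,*
$$0\le f_{S,U}(\lambda)-f_S(\lambda)\le3Q/(K\lambda).$$

*Proof.* The lower bounds follow from superadditivity and (4). For the upper bounds, we may assume that some rate is at least $K$, since otherwise the claims are trivial. Then $c\le1/K$.

Start with a maximum likelihood test on $\lceil Q/(cK)\rceil$ observations, which costs at most $2Q/K$. If the true state is among its candidates, the test returns a state at rate at least $K$ from the truth with probability at most $ne^{-Q}$.

For (a), test among all states. If the result lies in $D$, run a strategy for $\pi|_D$ on fresh observations.

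For (b), test among $S\cup(\mathcal X\setminus U)$. If the result lies in $S$, run a strategy for $\pi_0|_U$; otherwise stop. States outside $S$ have zero stopping cost, so stopping early in those states does no harm.

In both cases use the strategies of Lemma 4 with $T=Q^{60}$. Truncation and test errors add at most $2Q^{-52}+ne^{-Q}(Q^4+Q^{60})\le Q/K$. ∎

### B.3 The probe induces a local stopping time

Fix a component that reaches the probing step, and let $\tau$ be the agent's stopping time under the probe. For $A\subseteq\mathcal X$, define
$$\sigma_A=\inf\Big\{t:\max_{x\in A}L_x(t)>(1+\eta)\min_{x\in A}L_x(t)\Big\}.$$

**Proposition 8 (Locality).** *Let $\kappa=\min_{x\in U}c\,\mathbb E_x(\sigma_U\wedge\tau)$. Then*
$$\kappa\ge Q^{-92},\qquad\max_{x\in U}\kappa_x\le(1+3\eta)\kappa.$$

*Proof.* Write $\theta=Q^{-10}$, $I=I_W(\tau)$, $Z(t)=\min_{x\in W}L_x(t)$ and $\bar\kappa_A=\max_{x\in A}\kappa_x$.

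*Step 1. Consequences of near-optimality.* The quadratic term of the probe lies in $[0,2\beta]$. Hence $\tau$ is $\xi'$-optimal for the exclusion table, where $\xi'=3Q^{-100}$. Since $\lambda\ge Q^{-61}$, (6) gives
$$\lambda I-\sum_x\pi_0(x)\kappa_x\ge\lambda\theta-\xi'\ge2\lambda\theta/3.$$
Thus $I\ge2\theta/3$ and $\kappa_x\le\lambda/p\le20/(pR_W)$. By (3), $I^4\le80n^4R_W\kappa_{x_0}/p$, so
$$\kappa_{x_0}\ge Q^{-91}.\tag{7}$$
For any stopping time $\sigma$, comparing $\tau$ with $\sigma\wedge\tau$ gives
$$\sum_x\pi_0(x)\,c\,\mathbb E_x(\tau-\sigma)^+\le\lambda\,\mathbb E[Z(\sigma)-Z(\tau);\,\sigma<\tau]+\xi'.\tag{8}$$

It suffices to prove, for either $A=U$ or $A=W$, that
$$c\,\mathbb E_x(\tau-\sigma_A)^+\le\eta\bar\kappa_A\qquad(x\in A).\tag{9}$$
Indeed, the quantities $\mathbb E_x(\sigma_A\wedge\tau)=\sum_t\mathbb E[L_x(t);\,t<\sigma_A\wedge\tau]$, for $x\in A$, are within a factor $1+\eta$ of one another. So (9) implies
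$$\bar\kappa_A\le(1+3\eta)\min_{x\in A}c\,\mathbb E_x(\sigma_A\wedge\tau).$$
This inequality for $W$ implies it for $U$, because $\sigma_W\le\sigma_U$. The lower bound on $\kappa$ then follows from (7).

*Step 2. The case $R_W\ge Q^{20}$.* Here $\lambda<20Q^{-20}$. At time $\sigma_U$, some pair in $U$ satisfies $(\sqrt{L_x}-\sqrt{L_{x'}})^2\ge\eta^2Z/9$. Apply (2) to $\sigma_U\wedge\tau$ and sum over pairs:
$$\mathbb E[Z(\sigma_U);\,\sigma_U<\tau]\le9n^2\eta^{-2}R_U\bar\kappa_U.$$
By (8) and (7),
$$c\,\mathbb E_x(\tau-\sigma_U)^+\le720\,\frac{n^2}p\,Q^{-5}\bar\kappa_U+\frac{\xi'}p\le\eta\bar\kappa_U.$$
This proves (9) for $U$.

For the remaining steps, assume $R_W<Q^{20}$. By (5) and the triangle inequality, all rates between $W$ and its complement are at least $Q^{45}/4$. By (6), $\lambda\ge Q^{-33}$. Lemma 7(b) therefore gives
$$f^\circ:=f_{W,W}(\lambda)\le\tfrac32\theta+12Q^{-11}\le2\theta\le3I.\tag{10}$$

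*Step 3. The agent spends a sizable part of what it gains.* We claim that
$$\lambda I\le256n^2\bar\kappa_W.\tag{11}$$
If $I\ge4\theta$, this follows from $I-\bar\kappa_W/\lambda\le f^\circ\le I/2$.

Suppose $I<4\theta$. By (3), some pair in $W$ has total variation distance at least $I/n$. Randomizing a test that attains this distance turns one run of $\tau$ into a sign with means $+I/(2n)$ and $-I/(2n)$ in the two states. Repeat independent runs until the signs sum to $\pm16n$.

By the gambler's ruin formulas, the expected number of runs is at most $256n^2$ in every state. The probabilities of ending at $+16n$ in the two states differ by
$$\tanh\big(16n\operatorname{artanh}(I/(2n))\big)\ge\tanh(8I)\ge4I.$$
Wald's identity, (3) and (4) give $f^\circ\ge4I-256n^2\bar\kappa_W/\lambda$. With (10), this proves (11).

*Step 4. The agent spends little after the likelihoods separate.* Fix a stopping time $\sigma$ and condition on a history up to $\sigma<\tau$. The remainder $\tau'=\tau-\sigma$ is a stopping time for fresh observations. Let $\kappa'_x=c\,\mathbb E_x\tau'$.

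A minimum of products is at least the product of the minima. So the conditional mean of $Z(\tau)$ is at least $Z(\sigma)(1-I_W(\tau'))$. By (4), the conditional mean of $\lambda(Z(\sigma)-Z(\tau))$ is then at most
$$Z(\sigma)\Big(\lambda f^\circ+\sum_{x\in W}\pi_0(x)\kappa'_x\Big),$$
interpreted as zero if $Z(\sigma)=0$. The conditional remaining sampling cost is at least $\sum_{x\in W}\pi_0(x)L_x(\sigma)\kappa'_x$. Substituting both bounds in (8) yields
$$\mathbb E\Big[\sum_{x\in W}\pi_0(x)\big(L_x(\sigma)-Z(\sigma)\big)\kappa'_x;\ \sigma<\tau\Big]\le\lambda f^\circ\,\mathbb E[Z(\sigma);\,\sigma<\tau]+\xi'.\tag{12}$$

Apply this to $\sigma_x=\inf\{t:L_x(t)>(1+\eta)Z(t)\}$ for $x\in W$. At that time, $L_x-Z\ge\eta L_x/2$ and $L_x-Z\ge\eta Z$. Since $Z$ is a supermartingale,
$$\eta\,\mathbb E[Z(\sigma_x);\,\sigma_x<\tau]\le\mathbb E[(L_x-Z)(\sigma_x\wedge\tau)]\le I.$$
Keeping only the term $x$ in (12) gives
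$$c\,\mathbb E_x(\tau-\sigma_x)^+\le\frac2{p\eta}\Big(\frac{\lambda f^\circ I}\eta+\xi'\Big).\tag{13}$$

Finally, $\sigma_W=\min_{x\in W}\sigma_x$. At any time $t\ge\sigma_W$, either $\sigma_x\le t$, or $L_x(t)\le2L_{x'}(t)$ for every $x'\in W$. Hence
$$L_x(t)\mathbf 1\{\sigma_W\le t\}\le2\sum_{x'\in W}L_{x'}(t)\mathbf 1\{\sigma_{x'}\le t\}.$$
Sum over $t<\tau$ and take expectations. By (13), (10), (11) and (7),
$$c\,\mathbb E_x(\tau-\sigma_W)^+\le\frac{4n}{p\eta}\Big(\frac{512n^2\theta\bar\kappa_W}\eta+\xi'\Big)\le\eta\bar\kappa_W.$$
This proves (9) for $W$. ∎

### B.4 Iterating the fictitious observation

Let $\mathcal S$ be the set of tables with at most $\max\{k,2\}$ actions and entries in $[0,Q^4]$. For a prior $\pi$, define
$$MJ_s(\pi)=\mathbb E\,J_s(\pi\odot L(\tau)),\qquad\hat MJ_s(\pi)=\sum_{i=1}^NJ_s(\pi\odot\hat B(i)).$$
These are the expected values of $J_s$ at the posterior, starting from $\pi$, after one run of $\tau$ and after one surrogate observation.

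*Step 1. Uniform estimation.* We show that, with probability at least $1-\delta/(2n)$,
$$|\hat MJ_s(\pi)-MJ_s(\pi)|\le Q^{-94}\le\eta\kappa\quad\text{for all }s\in\mathcal S\text{ and all priors }\pi.\tag{14}$$

Replacing the report $r$ by $\pi_\tau$ saves the agent exactly $\beta\,\mathbb E\|r-\pi_\tau\|_2^2$. This saving is at most $\xi$, which is NIAS with slack $\xi$. So the vector $\ell=r/\pi_0\in[0,Q]^n$ satisfies $\mathbb E\|\ell-L(\tau)\|_\infty\le Q^{-204}$. By (1) and Jensen's inequality,
$$|\mathbb EJ_s(\pi\odot\ell)-MJ_s(\pi)|\le Q^{-95}.$$

The variables $J_s(\pi\odot\ell_i)$, where $\ell_i=r_i/\pi_0$, are i.i.d. in $[0,Q^5]$. The pairs $(s,\pi)$ have a net of mesh $Q^{-210}$ whose log-size is $O(nk\log Q)$. Hoeffding's inequality, a union bound and (1) show that all empirical means are within $O(Q^{-95})$ of their expectations, with probability at least $1-\delta/(4n)$.

With the same probability, every coordinate of $\bar\ell=N^{-1}\sum_i\ell_i$ is within $Q^{-100}$ of one. Now $\hat B_x(i)=\ell_i(x)/(N\bar\ell(x))$. By monotonicity and homogeneity, $\hat MJ_s(\pi)$ is within a factor $1\pm2Q^{-100}$ of the empirical mean, which is at most $2Q^4$. Adding the three errors proves (14).

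*Step 2. Comparison of optimal costs.* Fix $s\in\mathcal S$ and a prior $\pi$ supported on $U$. The submartingale property, Proposition 8 and (14) give
$$\hat MJ_s(\pi)\ge J_s(\pi)-(1+4\eta)\kappa.\tag{15}$$

Suppose next that $(1+\eta)J_s(\pi)<G_s(\pi)$. Before $\sigma_U$, the posterior started from $\pi$ lies coordinatewise between $z\pi$ and $(1+\eta)z\pi$ for some $z>0$. So $J_s<G_s$ at that posterior, and the martingale property holds up to $\sigma_U\wedge\tau$. By concavity, continuing to $\tau$ can only lower the mean of $J_s$. Hence $MJ_s(\pi)\le J_s(\pi)-\kappa$, and
$$(1+\eta)J_s(\pi)<G_s(\pi)\ \Longrightarrow\ \hat MJ_s(\pi)\le J_s(\pi)-(1-\eta)\kappa.\tag{16}$$

Let $\tilde J_s$ be the optimal cost of the agent $(\hat B,\kappa)$. Its beliefs remain supported on $U$. Optional stopping with (15), and $G_s\ge J_s$, give $J_s\le(1+4\eta)\tilde J_s$.

For the other direction, let this agent stop as soon as $G_s\le(1+\eta)J_s$. By (16), $J_s(\pi_t)+(1-\eta)\kappa t$ is a nonnegative supermartingale until then. So the stopping time has finite mean, and the strategy costs at most $J_s(\pi)/(1-\eta)$. We conclude that
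$$\frac{J_s(\pi)}{1+4\eta}\le\tilde J_s(\pi)\le\frac{J_s(\pi)}{1-\eta}.\tag{17}$$

*Step 3. Calibration.* Let $\varphi(v)=f_{S,U}(\lambda_1/v)$, which is convex and nonincreasing in $v$. Let $\hat\varphi(v)$ be the gain $f_{S,U}(\lambda_1)$ of the agent $(\hat B,v\kappa)$. Multiplying the sampling cost by $v$ has the same effect on the gain as dividing the stake by $v$. Thus (17) gives
$$|\hat\varphi(v)-\varphi(v)|\le4\eta\qquad(1/2\le v\le2).$$

By (6), $\lambda_1\ge Q^{-6}$. All rates between $S$ and $\mathcal X\setminus U$ are at least $Q^{10}/4$. By Lemma 7(b), the algorithm's estimate of $f_S(\lambda_1)$ is within $\eta+12Q^{-3}\le2\eta$ of $\varphi(1)$.

We have $\varphi(1)\ge2/5$, while Lemma 6(a) and (6) give $\varphi(50/p)\le1/5$. By convexity, both $\varphi(1-1/Q)-\varphi(1)$ and $\varphi(1)-\varphi(1+1/Q)$ are at least $p/(250Q)>6\eta$. The estimate therefore lies strictly between $\hat\varphi(1+1/Q)$ and $\hat\varphi(1-1/Q)$. Since $\hat\varphi$ is continuous and nonincreasing, $\hat c$ exists and
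$$|\hat c/\kappa-1|\le1/Q.$$

*Step 4. Conclusion.* Let $s$ have at most $k$ actions and entries in $[0,1]$. Changing the sampling cost by a factor $1\pm1/Q$ changes the optimal cost by at most that factor. With (17), every probed component satisfies
$$|\hat J^D_s(\pi|_D)-J_s(\pi|_D)|\le\frac2Q\sum_{x\in D}\pi(x).\tag{18}$$

An unprobed component has $R_D<1/Q$. Consider a prior $\pi$ supported on it and a stopping time of expected cost $v$. Sampling lowers the expected stopping cost by at most
$$\sum_{x,x'}\pi(x)\pi(x')\,\mathrm{TV}(x,x')\le\sqrt{2R_Dv},$$
by (2) and Jensen's inequality. Hence $G_s(\pi)-J_s(\pi)\le R_D/2$, and (18) holds for this component too.

Sum (18) over the components and apply Lemma 7(a) with $K=Q^2$. The total error is at most $5/Q\le\varepsilon$, and the total failure probability is at most $\delta$. ∎

## Appendix C. Proof of Theorem 1

Put $\gamma=\varepsilon/2$, $\omega=\varepsilon^2/32$ and $k'=\min\{k,k_\varepsilon\}$. For a contract $w$, let $w^\gamma$ have the same decisions and the payments $(1-\gamma)w_a+\gamma u(d_a,\cdot)$.

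*Step 1. Restricting the benchmark.* Paying nothing shows that $\mathrm{OPT}_k\ge0$. If some payment exceeds $1/p$, the agent can earn more than one without sampling, so the profit is negative. We may therefore assume that payments are at most $1/p$.

Suppose an optimal strategy for $w$ yields profit $\Pi$. Using it under $w^\gamma$ shows that $V(w^\gamma)-V(w)\ge\gamma\Pi$.

If $w$ has more than $k_\varepsilon$ items, divide $[0,1/p]^n$ into $k_\varepsilon$ cubes of side at most $\omega$. Keep one item for each cube containing a vector $w_a^\gamma$. This lowers $V(w^\gamma)$ by at most $\omega$ and does not raise $V(w)$. Thus, over contracts with at most $k'$ items and payments at most $1/p$,
$$\sup_w\{V(w^\gamma)-V(w)\}\ge\gamma\,\mathrm{OPT}_k-\omega.$$

*Step 2. Optimizing the surrogate.* Apply Theorem 2 with $k'$ actions and accuracy $p\omega$, measuring money in units of $1/p$. Then $Q=32C_0/(p\varepsilon)^2$, so $\alpha=1020$ and a large $C$ cover all its requirements. We obtain $\hat V$ within $\omega$ of $V$ for all the contracts above.

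Choose $\hat w$ to maximize $\hat V(w^\gamma)-\hat V(w)$ within $\omega$, and output $\hat w^\gamma$. Every $\xi$-optimal strategy for this contract satisfies
$$\gamma\,\mathbb E[u(d_a,x)-\hat w_a(x)]\ge V(\hat w^\gamma)-\xi-V(\hat w)\ge\gamma\,\mathrm{OPT}_k-7\omega.$$
The profit is $(1-\gamma)\mathbb E[u(d_a,x)-\hat w_a(x)]$. It is at least $\mathrm{OPT}_k-\gamma-7\omega/\gamma\ge\mathrm{OPT}_k-\varepsilon$.

*Step 3. Regret.* Run the algorithm with $\delta=1/T$ and offer its output thereafter. The regret is at most $2k\Gamma^2\log T+\varepsilon T+1+1/p$. Take $\varepsilon=(C/p)(k\log T/T)^{1/(2\alpha+1)}$. If this value is at least $1/2$, always paying nothing already meets the bound. ∎

## Appendix D. Proof of Theorem 3

In Steps 1–3, money is measured in units of $1/100$. Put $\Delta=1/(2qL^2)\le1/16$ and $\rho=\Delta/(100n)$.

*Step 1. The agents.* A state is a pair $(z,b)$, where $z\in\mathcal Z=[q]\times[4]$ and $b=(b_1,b_2)\in\{0,1\}\times[4]$. The principal earns $100$ for guessing $b_1$ correctly and zero otherwise. The sampling cost is $7$.

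Consider angles $\phi_l\in\{0,1,\dots,L-1\}\cdot(90^\circ/L)$ for $l\in[q]$, with $\phi_1=0$. Each choice defines a vector on $\mathcal Z$ whose $l$th block is
$$(\cos\phi_l,\ \sin\phi_l,\ -\cos\phi_l,\ -\sin\phi_l).$$
Choose $m$ distinct such vectors $v_1,\dots,v_m$. Let $\langle\cdot,\cdot\rangle$ now denote the average of products over $\mathcal Z$. Each $e\in\{\pm v_1,\dots,\pm v_m\}$ has mean zero and maximum one. Since $\cos(90^\circ/L)\le1-L^{-2}$,
$$\langle e,e\rangle=\tfrac12,\qquad\langle e,e'\rangle\le\tfrac12-\Delta\quad(e'\ne e).$$

The agents are indexed by $\chi\in\{0,1\}^m$. With probability $1-\rho$, an observation shows $b$. Otherwise, an index $j$ is drawn uniformly, and $e=\pm v_j$ is drawn with probability $(1\pm v_j(z))/2$. The observation then shows $(e,b)$ if $\chi_j=0$, and $(e,b_1)$ if $\chi_j=1$.

Write $[b]$, $[e,b]$ and $[e,b_1]$ for the posteriors after one observation. Given $e$, the distribution of $z$ is $(1+e(z))/|\mathcal Z|$. For a contract, let $F$ be the best expected payment at a belief, and let $g(e,b_1)$ be the average of $F[e,b]$ over $b_2$.

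If all payments are at most $2n$, two facts hold.

- Once $b$ is known, stopping is strictly optimal. Another observation costs $7$ and raises the expected optimal value by at most $2n\rho$.
- At $[e,b_1]$, the value of continuing lies in
$$\big[(1-\rho)g(e,b_1)-7,\ \ g(e,b_1)-7+2n\rho\big].\tag{19}$$

*Step 2. A contract tailored to $\chi$.* For $e=\pm v_j$, set $g_e=11+4\Delta$ if $\chi_j=0$, and $g_e=11-\Delta$ otherwise. Let $\bar\chi$ be the average of the $\chi_j$. Define $A$ and $t$ by
$$A=(11+4\Delta)(1-\bar\chi)+4\bar\chi,\qquad(7-8\rho)t=7-\rho At.\tag{20}$$
Then $4\le A\le12$ and $|t-1|\le\rho$. Offer the following items, each with the decision $b_1$ that it names.

- For each $b$: pay $8t$ if $b$ is correct.
- For each $(z,b_1)$: pay $2|\mathcal Z|t$ if both are correct.
- For each $(e,b)$: pay $\frac23g_et(1+e(z))$ if $b$ is correct, where $z$ is the true value.

There are $8+8q+16m\le k$ items, with payments at most $2n$. Using $\frac23(11+4\Delta)(\frac32-\Delta)\le11-\Delta$, we find
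$$F(\pi_0)=t,\qquad F[b]=8t,\qquad F[e,b]=g_et,\qquad F[e,b_1]=4t.$$
Since $(11-\Delta)t-7+2n\rho<4t$, the agent always stops after its first observation. Taking that observation is worth $-7+8(1-\rho)t+\rho At=t$, so it is optimal. The decision is then always correct, and the expected payment is $7+t$. Hence $\mathrm{OPT}_k\ge93-t$.

*Step 3. Every good contract is correlated with $\chi$.* In the present units, the allowed error is at most $\varepsilon'=\rho\Delta/100$. Consider any contract and optimal strategy with profit at least $93-t-\varepsilon'$. Stopping immediately yields profit at most $50$, so by conditioning we may assume $\tau\ge1$.

The expected payment is $V+7\,\mathbb E\tau$, where $V$ is the agent's value. Therefore
$$V+7(\mathbb E\tau-1)\le t+\varepsilon'.\tag{21}$$
In particular, $F(\pi_0)\le V\le1+2\rho$. Payments are nonnegative, so comparing each posterior with the prior gives
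$$F[b]\le8V,\qquad F[e,b]\le16V,\qquad F[e,b_1]\le4V.$$
For the same reason, every payment is at most $nV\le2n$.

Call $(e,b_1)$ *high* if $g(e,b_1)>11+3n\rho$. Let $H_j$ be the fraction of the four pairs $(\pm v_j,b_1)$ that are high. These fractions depend on the contract alone.

By (19), the agent strictly prefers to continue at a high $[e,b_1]$. Hence
$$\mathbb E\tau-1\ge\frac\rho m\sum_j\chi_jH_j.\tag{22}$$
Also, $g(e,b_1)\le11+5n\rho+5\cdot\mathbf 1\{\text{high}\}$. By (19), the agent's optimal value at $[e,b_1]$ is at most $4+5n\rho+5\cdot\mathbf 1\{\text{high}\}$. Conditioning on the first observation and using $F[b]\le8V$ gives
$$(7-8\rho)V\ge7-\rho\Big(11(1-\bar\chi)+4\bar\chi+5n\rho+\frac5m\sum_jH_j\Big).\tag{23}$$

Multiply (21) by $7-8\rho\in[6,7]$, and substitute (20), (22) and (23). After dividing by $\rho$, we obtain
$$\frac1m\sum_j(5-42\chi_j)H_j\ge4\Delta(1-\bar\chi)-5n\rho-12\rho-\frac{7\varepsilon'}\rho.$$
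If $\bar\chi\le3/4$, the right side is at least $\Delta/2$.

Now fix the contract and draw $\chi$ uniformly. Convexity and the values at $H=0,1$ show that $(e^{H/2}+e^{-3.7H})/2\le1$ for $H\in[0,1]$. The exponential Markov inequality with parameter $1/10$ then gives
$$\mathbb P\Big(\sum_j(5-42\chi_j)H_j\ge\frac{\Delta m}2\Big)\le e^{-\Delta m/20}.$$
Also $\mathbb P(\bar\chi>3/4)\le e^{-m/8}$. So any fixed contract succeeds for at most a fraction $2e^{-\Delta m/20}$ of the agents.

*Step 4. Information gathered by the principal.* Return to the original units, in which $c=0.07$. Let $\chi$ be uniform. The algorithm succeeds with probability at least $1/2$. By Step 3 and Fano's inequality, the mutual information between $\chi$ and its output is at least $\Delta m/40-2$.

Let all agents select items by the same fixed rule, applied to the contract and the final posterior. The posterior is determined by the observations without knowledge of $\chi$. So the output is a function of the algorithm's own randomness and of the string that lists the state and observations of each episode.

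This string uses at most $n+8+20m$ symbols. If its expected length is $\ell$, its entropy is at most $(\ell+1)\log(n+9+20m)$, as one sees by appending an end symbol.

In each episode, an optimal agent's expected sampling cost is at most its expected payment. Hence $\ell\le15E$, where $E$ is the expenditure averaged over $\chi$. It follows that
$$(15E+1)\log(n+9+20m)\ge\Delta m/40-2.$$
Since $\Delta=16/(nL^2)$, the theorem follows. ∎
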